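# Generalizing to Unseen Compositions of Transformations: A Characterization by Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning under a collection of data transformations usually require enumerating the collection or optimizing over it. We study when this can be avoided for the collection of all compositions of $k$ surjective maps, for example an arbitrary finitely generated group. Suppose that the transformed copies of each hypothesis have Littlestone dimension at most $L$. We show that one call to Empirical Risk Minimization (ERM) on randomly augmented data, followed by random augmentation at test time, comes within $\varepsilon$ of the optimal worst-case risk over the entire infinite collection. The augmentations have length $k(1/\varepsilon)^{O(L)}$, whatever the group, and this exponent is optimal up to a constant for learners that access the maps by applying them to data. For shifts of length at most $\ell$, augmentations of length $O(kL\ell^2/\varepsilon^2)$ suffice. Conversely, no length suffices when the Littlestone dimension is infinite, even at VC dimension one. This answers, for finitely generated collections, a question of Montasser, Shao and Abbe on handling infinitely many transformations with an ERM oracle.

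## 1 Introduction

A few elementary transformations, composed freely, produce infinitely many distribution shifts. Training can use only finitely many of them. When does success on short compositions carry over to all the others?

Montasser, Shao and Abbe (2024) formulated out-of-distribution generalization as minimizing the worst-case risk over a collection of transformations. Their min-max rule optimizes over the whole collection, and their agnostic reduction to ERM keeps one weight per transformation. Either way, every shift that can occur at test time takes part in training. They argue informally that an ERM oracle cannot handle infinite collections in general, and they ask for structural conditions under which it can.

We identify such a condition: online learnability. The learner is an ordinary batch method, and online learning enters only through the analysis.

**Our Contributions.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and let $\mathcal D$ be a distribution over $\mathcal X\times\{0,1\}$. We make the usual measurability assumptions. Let $\Sigma$ be a set of $k$ maps $\mathcal X\to\mathcal X$, called *generators*. Write $\mathcal T_\ell$ for the compositions of at most $\ell$ generators, including the identity, and $\mathcal T=\mathcal T_\infty$ for all compositions.

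A randomized predictor is a function $f:\mathcal X\to[0,1]$ giving the probability of predicting 1. Its error and the benchmark are
$$\mathrm{err}(f,T(\mathcal D))=\mathbb E_{(x,y)\sim\mathcal D}|f(T(x))-y|,\qquad \mathsf{OPT}_\infty=\inf_{h\in\mathcal H}\sup_{T\in\mathcal T}\mathrm{err}(h,T(\mathcal D)).$$

The Littlestone dimension $\mathrm{lit}(\mathcal F)$ is the largest depth of a complete binary tree, with points at its internal nodes, such that the labeling along every branch is realized by a member of $\mathcal F$ (Littlestone, 1988). Our parameter is any $L\ge1$ with
$$\mathrm{lit}(h\circ\mathcal T)\le L\ \text{ for all }h\in\mathcal H,\qquad\text{where } h\circ\mathcal T=\{h\circ T:T\in\mathcal T\}.\tag{1}$$
This holds if $\mathrm{lit}(\mathcal H\circ\mathcal T)\le L$. Since (1) concerns one hypothesis at a time, it also allows $\mathrm{lit}(\mathcal H)=\infty$. Our results are as follows.

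1. In Section 2 (Theorem 2.1), we show that for surjective generators a single ERM call achieves risk $\mathsf{OPT}_\infty+\varepsilon$ under every $T\in\mathcal T$. No commutativity, compactness, amenability or spectral gap is assumed, and the learner never searches for a bad transformation.
2. In Section 3, we handle the exponentially large collection $\mathcal T_\ell$ with polynomially many applications of the generators.
3. In Section 4, we prove the main technical result. Once the augmentations have length $k(1/\varepsilon)^{O(L)}$, the dependence on $\ell$ disappears.
4. In Section 5, we prove that the exponent $\Theta(L)$ is optimal and that finite Littlestone dimension characterizes generalization from bounded compositions. We also show that surjectivity cannot be dropped.
5. In Section 6, we obtain length generalization for targets that are not invariant.

**Practical Implications.** The learner combines two common heuristics: chaining random augmentations during training, and augmenting again at prediction time. Under (1), these replace the search for a worst-case transformation. In fact, when $\mathcal H\circ\mathcal T\subseteq\mathcal H$, a random walk is a near-optimal strategy for the transformation player, simultaneously for all data distributions.

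## 2 Minimizing Worst-Case Risk with One ERM Call

A *random step* is the identity with probability $1/2$ and a uniform element of $\Sigma$ otherwise. Let $Q_R$ be the law of a composition of $r$ independent random steps, where $r$ is uniform in $\{R,\dots,2R-1\}$.

> **Algorithm 1: Random-walk augmentation**
>
> **Input:** oracle $\mathrm{ERM}_{\mathcal H}$, examples $(x_i,y_i)_{i=1}^m$, generators $\Sigma$, length $R$.
>
> 1. Draw $W_1,\dots,W_m\sim Q_R$ independently.
> 2. Let $\hat h$ be the output of $\mathrm{ERM}_{\mathcal H}$ on $(W_i(x_i),y_i)_{i=1}^m$.
>
> **Output:** the predictor $\bar h$ that, on input $z$, draws $W\sim Q_R$ and returns $\hat h(W(z))$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $\Sigma$ consist of $k$ surjections, and assume (1). Let $\varepsilon,\delta\in(0,1/2)$ and $\ell\in\mathbb N\cup\{\infty\}$, and suppose*
$$m\ge C\,\frac{\mathrm{vc}(\mathcal H)+\log(1/\delta)}{\varepsilon^2},\qquad R\ge k\cdot\min\left\{\frac{CL\ell^2}{\varepsilon^2},\ \Big(\frac1\varepsilon\Big)^{CL}\right\}.$$
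*Then for every $\mathcal D$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\sup_{T\in\mathcal T_\ell}\mathrm{err}(\bar h,T(\mathcal D))\ \le\ \mathbb E_{(x,y)\sim\mathcal D}\sup_{T\in\mathcal T_\ell}|\bar h(T(x))-y|\ \le\ \mathsf{OPT}_\infty+\varepsilon .$$

The middle quantity allows a different transformation for each test example. The benchmark $\mathsf{OPT}_\infty$ always refers to all of $\mathcal T$, even when $\ell$ is finite.

The theorem rests on a statement about a single function. Throughout, $\|\cdot\|$ is the supremum norm on $\mathcal X$. Let $Pf=\mathbb E[f\circ s]$ for a random step $s$, and set
$$h_R=\mathbb E_{W\sim Q_R}[h\circ W]=\frac1R\sum_{r=R}^{2R-1}P^rh.$$
Call $g$ *invariant* if $g\circ s=g$ for all $s\in\Sigma$.

**Theorem 2.2.** *Let $\Sigma$ consist of $k$ surjections, and let $h:\mathcal X\to\{0,1\}$ satisfy $\mathrm{lit}(h\circ\mathcal T)\le L$. For an absolute constant $C'$:*

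*(a) $\|h_R\circ T-h_R\|\le C'\ell\sqrt{kL/R}$ for all $R$, all $\ell$ and all $T\in\mathcal T_\ell$.*

*(b) For each $\varepsilon\in(0,1/2)$ there is an invariant $g$ with $\|P^rh-g\|\le\varepsilon$ for all $r\ge k(1/\varepsilon)^{C'L}$.*

The random walk itself need not mix. In a free group, walks started at $x$ and at $T(x)$ can remain almost perfectly distinguishable forever. The theorem says that $h$ cannot distinguish them.

*Proof of Theorem 2.1.* We have $\bar h=\hat h_R$. Apply Theorem 2.2(a), or Theorem 2.2(b) with accuracy $\varepsilon/4\ge\varepsilon^3$. For large $C$, this gives $\|\bar h\circ T-\bar h\|\le\varepsilon/2$ for all $T\in\mathcal T_\ell$. Hence
$$\mathbb E\sup_{T\in\mathcal T_\ell}|\bar h(T(x))-y|\le\mathbb E|\bar h(x)-y|+\frac\varepsilon2=\mathbb E_{W\sim Q_R}\,\mathrm{err}(\hat h,W(\mathcal D))+\frac\varepsilon2 .$$
The augmented examples are i.i.d. By the agnostic VC bound for ERM, with probability at least $1-\delta$,
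$$\mathbb E_W\,\mathrm{err}(\hat h,W(\mathcal D))\le\inf_{h\in\mathcal H}\mathbb E_W\,\mathrm{err}(h,W(\mathcal D))+\frac\varepsilon2\le\mathsf{OPT}_\infty+\frac\varepsilon2.\qquad\blacksquare$$

**Remark 2.3 (Deterministic predictors).** For $T\in\mathcal T_\ell$, the classifier $\mathbb 1[\bar h\ge\tau]$ errs on $(T(x),y)$ only if
$$\lambda_\tau(x,y):=\mathbb 1[y=1,\ \bar h(x)<\tau+\varepsilon]+\mathbb 1[y=0,\ \bar h(x)\ge\tau-\varepsilon]$$
equals 1. Moreover, $\int_0^1\lambda_\tau\,d\tau\le|\bar h(x)-y|+\varepsilon$. So minimizing the average of $\lambda_\tau$ over $O(\log(1/\delta)/\varepsilon^2)$ fresh examples gives a deterministic classifier with worst-case risk $\mathsf{OPT}_\infty+O(\varepsilon)$.

One may first replace $\bar h$ by an average of $O((2^L+\log(1/\delta))/\varepsilon^2)$ sampled functions $\hat h\circ W$. With probability $1-\delta$, this average is uniformly $\varepsilon$-close to $\bar h$, because $\hat h\circ\mathcal T$ has dual VC dimension below $2^{L+1}$ (Assouad, 1983).

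### 2.1 Examples and Instantiations

We use the following closure bound. A fixed Boolean function of $r$ classes, each of Littlestone dimension at most $N$, has Littlestone dimension $O(rN\log(r+1))$ (Ghazi et al., 2021).

**Algebraic Classifiers under Affine Maps.** Let $\mathcal X=\mathbb F^d$ for any field $\mathbb F$, and let the generators be invertible affine maps. Suppose each $h$ is a Boolean function of $r$ tests "$p(x)=0$" with $\deg p\le D$. These polynomials form a space of dimension $N=\binom{d+D}{D}$, which is closed under the generators. In a shattered tree, every answer "$p(x)=0$" lowers the dimension of the consistent subspace. So the single tests have Littlestone dimension at most $N$, and $L=O(rN\log(r+1))$.

Here the inner maximization of the min-max rule can be undecidable. Mihailova (1958) constructed a finitely generated $G\le\mathrm{SL}_4(\mathbb Z)$ with undecidable membership problem. Let $G$ act on rational $4\times4$ matrices by left multiplication, and let $h_M(x)=\mathbb 1[\sum_{i,j}(x_{ij}-M_{ij})^2=0]$. On the example $(I,0)$, the worst-case risk of $h_M$ is 1 exactly when $M\in G$. Theorem 2.1 nevertheless applies with $L=1$.

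**Modular Arithmetic.** Let $\mathcal X$ be any group and let the generators be left translations. Two left translates of a coset are equal or disjoint. So Boolean functions of $r$ coset-membership tests have $L=O(r\log(r+1))$. On $\mathbb Z^d$ this covers systems of congruences, with no dependence on the moduli.

**Finite Classes.** If $\mathcal H\circ\mathcal T\subseteq\mathcal H$, then $\mathrm{lit}(h\circ\mathcal T)\le\log_2|\mathcal H|$. An example is fully connected networks with quantized weights under permutations of the input coordinates.

## 3 Bounded Compositions: A Polynomial Guarantee

Fix $h$ as in Theorem 2.2. Let $\mathcal C$ be the set of finite convex combinations of members of $h\circ\mathcal T$. Each member of $\mathcal C$ takes finitely many values, so the suprema defining the norms below are attained.

We use the optimal bound on the sequential Rademacher complexity of Rakhlin, Sridharan and Tewari (2015).

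**Fact 3.1 (Alon et al., 2021).** *There is an absolute $c_0\ge1$ such that the following holds. Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and let $z_t\in\mathcal X$ be a function of $\xi_1,\dots,\xi_{t-1}$. If $\mathrm{lit}(\mathcal F)\le L$, then*
$$\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\xi_tf(z_t)\le c_0\sqrt{Ln}.$$

By linearity, the bound also holds for the convex hull of $\mathcal F$. The next proof shows that any failure of invariance produces a correlation with random signs.

*Proof of Theorem 2.2(a).* Fix $s\in\Sigma$ and put $n=2R$. Generate each of the random steps $s_1,\dots,s_n$ by drawing $u_t$ uniformly from $\Sigma$ and letting a fair coin choose between $u_t$ and the identity. Put $W_t=s_t\circ\dots\circ s_1$ and $g_t=P^{n-t}h$. Conditionally on the first $t$ draws and coins, the mean of $h\circ W_n$ is $g_t\circ W_t$.

Let $\Delta_t=\|g_t\circ s-g_t\|$. Fix a point $x_t$ and a sign $\sigma_t$ with
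$$\sigma_t\big(g_t(s(x_t))-g_t(x_t)\big)=\Delta_t.$$
By surjectivity there is a point $z_t$, depending only on $s_1,\dots,s_{t-1}$, with $W_{t-1}(z_t)=x_t$. Let $\xi_t=\sigma_t$ if the $t$-th coin chooses $u_t$, and $\xi_t=-\sigma_t$ otherwise. With $I=\{t:u_t=s\}$,
$$\mathbb E\big[\mathbb 1[t\in I]\,\xi_t\,h(W_n(z_t))\big]=\mathbb E\big[\mathbb 1[t\in I]\,\xi_t\,g_t(s_t(x_t))\big]=\frac{\Delta_t}{2k}.$$

Now condition on all the $u_t$ and on the coins outside $I$. The signs $(\xi_t)_{t\in I}$ are independent and uniform, and each $z_t$ depends only on the earlier ones. Since $h\circ W_n\in h\circ\mathcal T$, Fact 3.1 gives
$$\frac1{2k}\sum_{t=1}^n\Delta_t\le c_0\,\mathbb E\sqrt{L|I|}\le c_0\sqrt{Ln/k}.$$
Therefore
$$\|h_R\circ s-h_R\|\le\frac1R\sum_{t=1}^n\Delta_t\le 2c_0\sqrt{2kL/R}.$$
Finally, $\|h_R\circ s\circ T-h_R\circ T\|\le\|h_R\circ s-h_R\|$ for every $T$. Telescoping over $\ell$ generators completes the proof. $\blacksquare$

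**Remark 3.2 (Real-valued predictors).** The proof uses only the sequential Rademacher complexity of $h\circ\mathcal T$. With approximate maximizers $x_t$, it applies to any bounded $h$.

For example, let $h$ be $\Lambda$-Lipschitz from the unit ball of $\mathbb R^d$ to $[0,1]$, with $\Lambda\ge1$, and let the generators be orthogonal. Then $h\circ\mathcal T$ has a uniform $1/n$-cover of size $(3\Lambda n)^{d^2}$. The bound in (a) becomes $O\big(\ell d\sqrt{k\log(3\Lambda R)/R}\big)$. This covers Lipschitz neural networks of any architecture.

## 4 Unbounded Compositions: Removing the Dependence on Length

Part (a) loses a little with each generator, so it says nothing about $\ell=\infty$. For part (b), we follow functions in $\mathcal C$ that are nearly Boolean.

If the rounding of such a function has a small orbit, the walk equidistributes on that orbit and we reach an invariant function. If the orbit is large, we split the walk into pieces whose averages are again nearly Boolean and have larger *rank*. Ranks are $O(L)$, so this process stops. To get the optimal exponent, we make the rounding error of each piece proportional to the rank it gains.

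### 4.1 A Rank for Mixtures

For $f\in\mathcal C$, define
$$V_n(f)=\sup\ \mathbb E\sum_{t=1}^n\|f_t-f_{t-1}\|,\qquad \rho(f)=\max\{n\ge0:V_n(f)\ge n/16\}.$$
The supremum is over $\mathcal C$-valued martingales $f_0=f,f_1,\dots,f_n$ on finite probability spaces. We call $\rho(f)$ the rank of $f$. Let $K=2^q$ be the least power of two exceeding $(32c_0)^2L$.

**Lemma 4.1.** *(i) For every $f\in\mathcal C$, the rank is well defined and $\rho(f)<K$.*

*(ii) Let $f\in\mathcal C$. Suppose a $\mathcal C$-valued martingale $f_0,\dots,f_a$ always ends in $f\circ\mathcal T$, and $\mathbb E\|f_t-f_{t-1}\|\ge1/16$ for each $t$. Then $\rho(f_0)\ge\rho(f)+a$.*

*Proof.* (i) View a martingale as a finite tree with transition probabilities. At every internal node, draw in advance two independent children. Let $g,g'$ be their values. Choose a point $z$ and order the pair so that $g(z)-g'(z)=\|g-g'\|$.

Descend from the root using fresh signs. At time $t$, move to the first child if $\xi_t=1$ and to the second otherwise, and let $z_t$ be the point chosen at the node just left. The resulting path has the law of the martingale, so
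$$\mathbb E[\xi_tf_n(z_t)]=\mathbb E[\xi_tf_t(z_t)]=\tfrac12\mathbb E\|g-g'\|\ge\tfrac12\mathbb E\|f_t-f_{t-1}\|.$$
Here $g,g'$ is the pair used at time $t$, and the last step is Jensen's inequality. Sum over $t$ and apply Fact 3.1 conditionally on the advance draws. This gives $V_n(f)\le2c_0\sqrt{Ln}$. Thus $V_n(f)\ge n/16$ forces $n\le(32c_0)^2L<K$.

(ii) Since each $T$ is surjective, $g\mapsto g\circ T$ is a linear isometry mapping $\mathcal C$ into itself. Hence $V_n(f\circ T)\ge V_n(f)$. Concatenating martingales gives $V_{n+a}(f_0)\ge a/16+V_n(f)$. Take $n=\rho(f)$. $\blacksquare$

### 4.2 Increasing the Rank

The *impurity* of $f:\mathcal X\to[0,1]$ is
$$\iota(f)=\sup_x\min\{f(x),1-f(x)\}.$$
It satisfies $\iota(f)\le\iota(g)+\|f-g\|$. Fix $0<\gamma\le1/64$, and call $f\in\mathcal C$ *admissible* if
$$\iota(f)\le2\gamma\,\rho(f)/K.$$
The Boolean function $h$ is admissible. If $f$ is admissible and $b$ is its rounding to $\{0,1\}$, then $\|f-b\|=\iota(f)\le2\gamma\le1/32$.

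Let $W$ be a finitely supported random element of $\mathcal T$. By an *event* we mean a nonempty subset $E$ of its support. Write
$$f_E=\mathbb E[f\circ W\mid E],\qquad b_E=\mathbb E[b\circ W\mid E].$$
Then $f_E\in\mathcal C$ and
$$\|f_E-b_E\|\le\iota(f)\le1/32.\tag{2}$$

**Lemma 4.2.** *Let $f$ be admissible with rounding $b$. Let $0<\eta\le1/2$, let $a\ge1$ be an integer, and let $E$ be an event. Suppose that $\iota(b_{E'})>\eta$ for every $E'\subseteq E$ with $\Pr(E')\ge(\eta/2)^a\Pr(E)$. Then $\rho(f_E)\ge\rho(f)+a$.*

*Proof.* We first show how to partition any $B\subseteq E$ with $\Pr(B)\ge(\eta/2)^{a-1}\Pr(E)$.

Start with the remainder $B'=B$. While $\Pr(B')\ge\Pr(B)/2$, the hypothesis gives a point $x$ with $\eta<b_{B'}(x)<1-\eta$. Remove from $B'$ the cell $B''$ on which $b(W(x))$ takes its less likely value, breaking ties arbitrarily. Then $\Pr(B'')\ge(\eta/2)\Pr(B)$. The other value is taken on a subset of $B$ of probability at least $\Pr(B)/4$, so
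$$|b_{B''}(x)-b_B(x)|\ge1/4.$$

When the process stops, the remainder has probability between $\Pr(B)/4$ and $\Pr(B)/2$. Make it the last cell. Every cell now has probability at least $(\eta/2)\Pr(B)$. The removed cells carry at least half the probability of $B$, so the conditional mean of $\|b_{\text{cell}}-b_B\|$ is at least $1/8$.

Starting from $E$, apply this partition recursively for $a$ levels. Refine the last level into singletons; by convexity, this does not decrease the mean distance at that level.

Under the law of $W$ given $E$, the functions $f_{\text{cell}}$ form a martingale from $f_E$ to $f\circ W$. By (2), each increment has mean norm at least $1/8-2/32=1/16$. Lemma 4.1(ii) applies. $\blacksquare$

**Lemma 4.3.** *Let $f$ be admissible with rounding $b$, and let $A$ be an event. Suppose that each value of the random function $b\circ W$ has probability at most $\frac12(\gamma/4)^{2K}\Pr(A)$. Then there is an event $E\subseteq A$ such that $f_E$ is admissible and $\rho(f_E)>\rho(f)$.*

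*Proof.* It suffices to find $E\subseteq A$ and an integer $a\ge1$ with
$$\rho(f_E)\ge\rho(f)+a\qquad\text{and}\qquad\iota(b_E)\le2\gamma a/K.\tag{3}$$
Indeed, (2) then gives $\iota(f_E)\le\iota(f)+\iota(b_E)\le2\gamma\rho(f_E)/K$.

For $0\le i\le q$, put $a_i=K/2^i$ and $\eta_i=\gamma/2^i$. Starting from $E_{-1}=A$, try successively to choose $E_i\subseteq E_{i-1}$ with
$$\Pr(E_i)\ge(\eta_i/2)^{a_i}\Pr(E_{i-1})\qquad\text{and}\qquad\iota(b_{E_i})\le\eta_i.$$

*Suppose this first fails at index $i$.* Lemma 4.2 gives $\rho(f_{E_{i-1}})\ge\rho(f)+a_i$. All ranks are below $K=a_0$, so $i\ge1$. Then $\iota(b_{E_{i-1}})\le\eta_{i-1}=2\gamma a_i/K$, and (3) holds with $E=E_{i-1}$ and $a=a_i$.

*Suppose it never fails.* Take $E=E_q$, so that $\iota(b_E)\le\gamma/K$. Since $\sum_{i\ge0}2^{-i}=2$ and $\sum_{i\ge0}(i+1)2^{-i}=4$,
$$\Pr(E)\ge\Pr(A)\prod_{i=0}^q\big(\gamma\,2^{-(i+1)}\big)^{K/2^i}\ge(\gamma/4)^{2K}\Pr(A).$$
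Given $E$, each value of $b\circ W$ therefore has probability at most $1/2$. Two independent copies then differ with probability at least $1/2$, and distinct Boolean functions are at distance 1. The triangle inequality gives
$$\mathbb E\big[\|b\circ W-b_E\|\ \big|\ E\big]\ge1/4.$$
By (2), Lemma 4.1(ii) applies to the one-step martingale from $f_E$ to $f\circ W$. So (3) holds with $a=1$. $\blacksquare$

### 4.3 Reaching an Invariant Function

The last ingredient is a standard type of estimate for lazy walks, proved in Appendix A.

**Lemma 4.4.** *Let $b:\mathcal X\to\{0,1\}$ and $\Omega=b\circ\mathcal T$. Put $\pi=1/|\Omega|$, with $\pi=0$ if $\Omega$ is infinite. Let $p_t$ be the law of $b\circ W$, where $W$ is a composition of $t\ge1$ random steps. Then*
$$\|p_t-\pi\|_{\ell^2(\Omega)}\le2(k/t)^{1/4}.$$

*Proof of Theorem 2.2(b).* Set
$$\gamma=\frac{\varepsilon}{32},\qquad\beta=\frac{\gamma}{2K}\Big(\frac\gamma4\Big)^{2K},\qquad t=\Big\lceil\frac{256k}{\beta^4}\Big\rceil.$$
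Let $W$ be a composition of $t$ random steps. The bound in Lemma 4.4 is then at most $\beta/2$.

Let $\mathrm{dist}(f)$ be the distance from $f$ to the space of bounded invariant functions. It is convex, it is at most 1 on $\mathcal C$, and $P$ does not increase it. We prove the following by induction on $j$:
$$f\text{ admissible and }\rho(f)\ge K-j\quad\Longrightarrow\quad\mathrm{dist}(P^{jt}f)\le3\gamma+j\gamma/K.\tag{4}$$
For $j=0$ this is vacuous, by Lemma 4.1(i). Let $j\ge1$, let $b$ be the rounding of $f$, and let $\Omega=b\circ\mathcal T$.

*Small orbit: $|\Omega|<2/\beta$.* Each generator acts injectively on $\Omega$ and hence permutes it. So the uniform average $g$ of $\Omega$ is invariant. By Cauchy–Schwarz,
$$\|P^tb-g\|\le\|p_t-\pi\|_{\ell^1}\le\sqrt{2/\beta}\cdot\beta/2\le\gamma.$$
Since $\|f-b\|\le2\gamma$, we get $\mathrm{dist}(P^{jt}f)\le\mathrm{dist}(P^tf)\le3\gamma$.

*Large orbit: $|\Omega|\ge2/\beta$.* Each value of $b\circ W$ has probability at most $\pi+\beta/2\le\beta$. So Lemma 4.3 applies to every event of probability at least $\gamma/K$. Use it repeatedly to remove disjoint events $E^1,E^2,\dots$ from the finite support of $W$, until the remainder has probability below $\gamma/K$.

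This expresses $P^tf$ as a convex combination of the functions $f_{E^i}$ and one more member of $\mathcal C$, which has weight below $\gamma/K$. Each $f_{E^i}$ is admissible and has rank at least $K-j+1$. Apply $P^{(j-1)t}$ and use convexity and the induction hypothesis:
$$\mathrm{dist}(P^{jt}f)\le3\gamma+(j-1)\gamma/K+\gamma/K.$$
This proves (4).

Taking $f=h$ and $j=K$ gives $\mathrm{dist}(P^{Kt}h)\le4\gamma<\varepsilon$. So some invariant $g$ is within $\varepsilon$ of $P^{Kt}h$, and hence of $P^rh$ for every $r\ge Kt$. Since $K=O(L)$ and $\varepsilon<1/2$, we have $Kt\le k(1/\varepsilon)^{C'L}$. $\blacksquare$

## 5 Lower Bounds and a Characterization

A *local learner* knows $\mathcal H$ and may use any number of examples and any amount of computation. It accesses the generators only by applying them to training points, to the current test point, and to points obtained from earlier applications.

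Its *depth* is the length of its longest chain of applications. Its *cost* is the number of applications used in training plus one prediction. Algorithm 1 is local, with depth below $2R$ and cost below $2R(m+1)$.

Expected errors below are over the sample and all of the learner's randomness. The proofs of Theorems 5.1, 5.3 and 5.4 are in Appendix B.

**Theorem 5.1 (The exponent is optimal).** *There is $c>0$ such that the following holds for all $0<\varepsilon\le c$ and $L\ge32$. There are a two-element class $\mathcal H$, a distribution $\mathcal D$, and two choices of a single bijective generator, each with $\mathrm{lit}(\mathcal H\circ\mathcal T)\le L$. Every local learner of depth at most $(1/\varepsilon)^{cL}$ has, for one of the two choices, expected error at least $\mathsf{OPT}_\infty+\varepsilon$ under some $T\in\mathcal T$.*

A given class may have no symmetries at all, so we state the characterization in terms of the finite patterns it contains. Say that $\mathcal F'$ is *modeled on* $\mathcal F$ if every finite matrix $(f'_i(x'_j))$ of values of $\mathcal F'$ is also a matrix $(f_i(x_j))$ of values of $\mathcal F$, with repetitions allowed.

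**Theorem 5.2 (Characterization).** *For any binary class $\mathcal F$, the following are equivalent.*

1. *$\mathrm{lit}(\mathcal F)<\infty$.*
2. *For all $k$ and $\varepsilon>0$ there is $R$ such that every $\mathcal H$ has a local learner of depth $R$ with the following guarantee. Whenever $\Sigma$ consists of $k$ surjections and $\mathcal H\circ\mathcal T$ is modeled on $\mathcal F$, its expected error is at most $\mathsf{OPT}_\infty+\varepsilon$ for all $\mathcal D$ and all $T\in\mathcal T$.*

*Proof.* A class modeled on $\mathcal F$ has VC and Littlestone dimensions at most $\mathrm{lit}(\mathcal F)$. So Theorem 2.1, with accuracy and failure probability $\varepsilon/2$, shows that 1 implies 2.

Suppose $\mathrm{lit}(\mathcal F)=\infty$. By a theorem of Shelah (see Alon et al., 2019), $\mathcal F$ contains the matrix $(\mathbb 1[i\le j])_{i,j\le n}$ for every $n$. Hence the class $\mathcal H$ of thresholds on $\mathbb R$ is modeled on $\mathcal F$.

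Given $R$, let $M=R+2$, and let $\mathcal D$ be uniform on the examples $(-4M,0)$ and $(4M,1)$. Choose two increasing bijections of $\mathbb R$:

- $s_0$ fixes $2M$ and equals $x+1$ outside $(M,3M)$.
- $s_1$ fixes $-2M$ and equals $x+1$ outside $(-3M,-M)$.

For $\Sigma=\{s_\theta,s_\theta^{-1}\}$ we have $\mathcal H\circ\mathcal T=\mathcal H$. The threshold at the fixed point shows that $\mathsf{OPT}_\infty=0$.

A learner of depth $R$ predicting at 0 sees the same values for both $\theta$. But $0=s_0^{4M}(-4M)=s_1^{-4M}(4M)$, so the correct label at 0 is $\theta$. For one value of $\theta$, the expected error is at least $1/4$. $\blacksquare$

Both hypotheses of Theorem 2.1 are also needed for its polynomial bound.

**Theorem 5.3.** *For every $n\ge2$, each of the following settings contains a family of instances with a common two-element class $\mathcal H$ and $\mathsf{OPT}_\infty=0$:*

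*(a) four bijective generators, with $\mathrm{vc}(\mathcal H\circ\mathcal T)\le2$;*

*(b) three generators that need not be surjective, with $\mathrm{lit}(\mathcal H\circ\mathcal T)\le2$.*

*On some instance of each family, any given local learner of cost at most $2^{n-2}$ has expected error at least $1/8$ under some $T\in\mathcal T_{2n+1}$.*

With only a VC bound, even full knowledge of the generator does not help an algorithm.

**Theorem 5.4.** *There are a computable bijection $s$ and a class $\mathcal H$ of two computable functions, with $\mathrm{vc}(\mathcal H\circ\mathcal T)\le3$ for $\Sigma=\{s\}$, such that the following holds. No always-halting algorithm with a fixed sample size has expected error at most $1/8$ for all $T\in\mathcal T$ and all $\mathcal D$ with $\mathsf{OPT}_\infty=0$.*

## 6 Extension to Targets That Are Not Invariant

Theorem 2.2 does not mention labels, so it also applies when the transformations change them. Think of $x\sim\mu$ as an initial state, of the generators as reversible instructions, and of $f^\star:\mathcal X\to\{0,1\}$ as a property of the final state.

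Let $\mathcal D_{r,T}$ be the law of $(z,f^\star(z))$, where $z$ is obtained from $T(x)$ by $r$ random steps.

**Corollary 6.1.** *Let $\Sigma$ consist of $k$ surjections, and assume (1) for $\mathcal H\cup\{f^\star\}$. For $\varepsilon\in(0,1/2)$ there is $R=k(1/\varepsilon)^{O(L)}$ such that*
$$|\mathrm{err}(h,\mathcal D_{r,T})-\mathrm{err}(h,\mathcal D_{R,\mathrm{id}})|\le\varepsilon\qquad\text{for all }h\in\mathcal H,\ r\ge R,\ T\in\mathcal T.$$

*Proof.* Let $e=h\oplus f^\star$. The closure bound in Section 2.1 gives $\mathrm{lit}(e\circ\mathcal T)=O(L)$. By Theorem 2.2(b), a single invariant function is within $\varepsilon/2$ of $P^re$ for all $r\ge R$. The claim follows because $\mathrm{err}(h,\mathcal D_{r,T})=\mathbb E_{x\sim\mu}(P^re)(T(x))$. $\blacksquare$

Thus plain ERM, trained on random instruction sequences of length $R$, is near-optimal at every greater length and after any prefix of instructions. The training and test distributions may have disjoint supports.

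## 7 Related Work and Discussion

**Reductions for Worst-Case Risk.** The objective and the question about infinite collections are due to Montasser, Shao and Abbe (2024). Their agnostic reduction makes $O(\log|\mathcal T|/\varepsilon^2)$ ERM calls and visits every transformation in each round. On $\mathcal T_\ell$ it can take time exponential in $\ell$, although it then competes with the possibly smaller optimum over $\mathcal T_\ell$.

Littlestone dimension already appears in robust learning with an attack oracle (Montasser, Hanneke and Srebro, 2021) and in solving infinite games with best-response oracles (Assos et al., 2023). The recent sample-efficient robust learner of Montasser (2026) uses a robust ERM oracle. Each of these oracles searches over the adversary's options. Section 2.1 shows that such a search can be undecidable where Theorem 2.1 applies.

**Augmentation and Averaging.** Averaging over a finite, compact or amenable group is classical, going back to the Hunt–Stein theorem. It underlies analyses of augmentation such as Chen, Dobriban and Lee (2020). Recent work treats small random sets of group elements for projection estimators (Tahmasebi, Weber and Jegelka, 2026), test-time symmetrization (Tahmasebi and Weber, 2026), and exact invariance through linear constraints in spectral regression (Soleymani et al., 2026). The ingredients of Algorithm 1 are therefore familiar. What we add is a guarantee for black-box ERM on arbitrary finitely generated groups, together with the optimal length.

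**Random Walks and Stability.** The closest precursor of Theorem 2.2(b) is Theorem 1.14 of Tointon (2020). It says that lazy symmetric walks measure all cosets in a group uniformly, and it builds on Morris and Peres (2005). Cosets are an instance of $L=1$, and Lemma 4.4 is a version of that result.

For a fixed group, the existence of an invariant function in the closed convex hull of $h\circ\mathcal T$ follows from the theory of weakly almost periodic functions (Grothendieck, 1952; Ryll-Nardzewski, 1967). That theory gives no rate. Conant (2021) gives quantitative structure theorems for stable sets in finite groups.

Our proofs draw on three earlier ideas. Events of small impurity are the "good sets" of Malliaris and Shelah (2014); see Coregliano and Jeronimo (2026) for essentially tight bounds for stable graph regularity. Defining a potential through martingales follows Pisier (1975). Section 3 parallels the entropy method of Kaimanovich and Vershik (1983), with online complexity in place of entropy.

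**Length Generalization and Computability.** Chen, Ma and Li (2025) and Yang et al. (2026) study the training length needed to identify a target exactly. Corollary 6.1 asks only for small error and assumes surjective instructions. In exchange, its length depends on the class only through a combinatorial dimension. Theorem 5.4 is in the spirit of the computability barriers for robust learning of Gourdeau, Lechner and Urner (2024).

**Limitations.** Theorem 2.1 produces an improper predictor and applies transformations at test time. Condition (1) typically fails for thresholded real-weight networks under infinite linear groups, and surjectivity fails for operations such as masking. Section 5 shows that covering either case requires further assumptions or further access to the transformations.

## References

- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.
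- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
- A. Assos, I. Attias, Y. Dagan, C. Daskalakis, M. Fishelson. Online learning and solving infinite games with an ERM oracle. COLT, 2023.
- P. Assouad. Densité et dimension. Ann. Inst. Fourier, 1983.
- S. Chen, E. Dobriban, J. H. Lee. A group-theoretic framework for data augmentation. JMLR, 2020.
- T. Chen, T. Ma, Z. Li. Non-asymptotic length generalization. ICML, 2025.
- G. Conant. Quantitative structure of stable sets in arbitrary finite groups. Proc. AMS, 2021.
- L. N. Coregliano, F. G. Jeronimo. Stable regularity lemmas: efficient algorithms and essentially tight Littlestone bounds. arXiv:2609.25127, 2026.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Near-tight closure bounds for the Littlestone and threshold dimensions. ALT, 2021.
- P. Gourdeau, T. Lechner, R. Urner. On the computability of robust PAC learning. COLT, 2024.
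- A. Grothendieck. Critères de compacité dans les espaces fonctionnels généraux. Amer. J. Math., 1952.
- V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. Ann. Probab., 1983.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. Trans. AMS, 2014.
- K. A. Mihailova. The occurrence problem for direct products of groups. Dokl. Akad. Nauk SSSR, 1958.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning with unknown perturbation sets. COLT, 2021.
- O. Montasser, H. Shao, E. Abbe. Transformation-invariant learning and theoretical guarantees for OOD generalization. arXiv:2410.23461, 2024.
- B. Morris, Y. Peres. Evolving sets, mixing and heat kernel bounds. Probab. Theory Related Fields, 2005.
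- G. Pisier. Martingales with values in uniformly convex spaces. Israel J. Math., 1975.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.
- C. Ryll-Nardzewski. On fixed points of semigroups of endomorphisms of linear spaces. Fifth Berkeley Symposium, 1967.
- A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
- B. Tahmasebi, M. Weber. Test-time symmetrization: scaling laws for model-agnostic learning under structure. arXiv:2611.24032, 2026.
- B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.
- M. Tointon. Commuting probabilities of infinite groups. J. London Math. Soc., 2020; arXiv:1707.05565.
- A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, A. W. Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.

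## Appendix A: Proof for Section 4

*Proof of Lemma 4.4.* Since $s\in\Sigma$ is surjective, $\omega\mapsto\omega\circ s$ is injective on $\Omega$. Its push-forward $U_s$ is an isometry of $\ell^2(\Omega)$ that fixes the constant $\pi$.

Put $u_t=p_t-\pi$ and $v_t=\|u_t\|_{\ell^2}^2$. Then $u_{t+1}=\frac1k\sum_s\frac12(u_t+U_su_t)$. Convexity and the parallelogram law give
$$v_{t+1}\le v_t-\frac1{4k}\sum_{s\in\Sigma}\sum_{\omega\in\Omega}\big(p_t(\omega\circ s)-p_t(\omega)\big)^2.\tag{5}$$

Suppose $v_t>0$, and let $\omega^*$ maximize $p_t$. Since $v_t=\sum_\omega p_t(\omega)^2-\pi$, we have $p_t(\omega^*)\ge\pi+v_t$. The set $B=\{\omega:p_t(\omega)\ge\pi+v_t/2\}$ has at most $2/v_t$ elements and is not all of $\Omega$.

The set of states reachable from $\omega^*$ is either infinite or all of $\Omega$. Indeed, if it is finite, every generator permutes it, and by injectivity no outside state enters it. It then contains $b$, from which every state is reachable.

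Hence some path leads from $\omega^*$ out of $B$. A shortest such path has at most $2/v_t$ edges, all distinct, and $p_t$ falls by at least $v_t/2$ along it. By Cauchy–Schwarz, the double sum in (5) is at least $v_t^3/8$.

Thus $v_{t+1}\le v_t-v_t^3/(32k)$. As long as the terms are positive, this gives $v_{t+1}^{-2}\ge v_t^{-2}+1/(16k)$. Therefore $v_t\le4\sqrt{k/t}$. $\blacksquare$

## Appendix B: Proofs for Section 5

*Proof of Theorem 5.1.* Put
$$p=4\varepsilon,\qquad a=\lfloor L/4\rfloor\ge8,\qquad M=\lfloor p^{-a/2}/4\rfloor,\qquad N=4M.$$
Then $p^a\le N^{-2}$. For small enough $c$, we also have $N\ge p^{-2}$ and $M\ge(1/\varepsilon)^{cL}$.

*A sparse set.* There is $A\subseteq\mathbb Z_N$ such that:

- (i) every cyclic interval of length $M$ contains at least $pM/2$ points of $A$;
- (ii) $A$ contains no sumset $U+V$ with $|U|=a$ and $|V|=a^2(a+1)$.

To see this, include each point independently with probability $p$. By the Chernoff bound, (i) fails with probability at most $Ne^{-pM/8}\le Ne^{-\sqrt N/32}<1/2$. If (ii) fails, then since $|U-U|\le a^2$, we can greedily pick $a+1$ elements $v\in V$ whose translates $U+v$ are disjoint. The probability that $A$ contains such a configuration is at most $N^{2a+1}p^{a(a+1)}\le1/N$.

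*The instances.* Let $\mathcal X=\mathbb Z_N\times\{0,1\}$, and identify $\mathbb Z_N$ with $\{0,\dots,4M-1\}$. Let $\phi(i,y)=(i,1-y)$ for $i\ge2M$, and let $\phi$ fix all other points. Define
$$s_0(i,y)=(i+1,y),\qquad s_1=\phi\circ s_0\circ\phi,$$
$$h_0(i,y)=y\cdot\mathbb 1[i\in A],\qquad h_1=h_0\circ\phi.$$
Let $\mathcal H=\{h_0,h_1\}$, and let $\mathcal D$ be uniform on the examples $((i,y),y)$ with $0\le i<M$.

For these examples, $h_\theta(s_\theta^j(i,y))=y\cdot\mathbb 1[i+j\in A]$. So by (i), both choices of generator give $\mathsf{OPT}_\infty\le\frac12-\frac p4=\frac12-\varepsilon$.

*The dimension.* The map $\phi$ exchanges the two composed classes, so it suffices to treat $s_0$. The function $h_\theta\circ s_0^j$ equals 1 at $(i,y)$ only if $i+j\in A$.

Suppose a tree of depth $4a$ is shattered, and follow the label 1 for $2a$ steps. This gives $2a$ distinct points, and the remaining subtree gives $4^a$ distinct functions equal to 1 on all of them. The points have at least $a$ distinct indices $i$. The functions have at least $4^a/2\ge a^2(a+1)$ distinct shifts $j\in\mathbb Z_N$. This contradicts (ii), so $\mathrm{lit}(\mathcal H\circ\mathcal T)<4a\le L$.

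*Indistinguishability.* The maps $s_0$ and $s_1$ differ only at points with $i\in\{2M-1,4M-1\}$. Training points have $i\in[0,M)$, and test points under $s_\theta^{2M}$ have $i\in[2M,3M)$. A learner of depth at most $M$ therefore never applies the generator where the two maps differ. Its predictions have the same law in both instances.

The two test distributions have the same marginal and opposite labels. So the two expected errors sum to 1, and one of them is at least $1/2\ge\mathsf{OPT}_\infty+\varepsilon$. $\blacksquare$

*Proof of Theorem 5.3.* Both families are indexed by a bit $\theta$ and a word $w\in\{\mathsf a,\mathsf b\}^n$.

*Family (a).* Let $G$ be the free group on $\mathsf a,\mathsf b$, with identity $e$, and let $\mathcal X=\{0,1,*\}\times G$. The generators $\mathsf a,\mathsf b$ act by left multiplication, with one change: we exchange the $\mathsf a$-images of $(\theta,w)$ and $(*,\mathsf a^{-1}w^{-1})$. Let $\Sigma$ consist of these two bijections and their inverses.

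For $j\in\{0,1\}$, let $h_j(y,g)=y$ when $y\in\{0,1\}$, and $h_j(*,g)=j$. Let $\mathcal D$ be uniform on the two examples $((y,e),y)$. Then $h_\theta$ is invariant, so $\mathsf{OPT}_\infty=0$. The composition $w\mathsf aw$ sends $(\theta,e)$ to $z=(*,e)$.

The graph of the action is still a forest. The function $h_{1-\theta}$ changes value only across the two rewired edges, which lie in different trees. So for each $x$, the set of reduced words $T$ with $h_{1-\theta}(T(x))\ne h_{1-\theta}(x)$ is either empty or consists of all reduced words with a given suffix. Any two such sets are nested or disjoint. Hence $\mathrm{vc}(h_{1-\theta}\circ\mathcal T)\le1$, and adding $h_\theta$ gives dimension at most 2.

*Family (b).* Let $\mathcal X=(\{0,1\}\times\{\mathsf a,\mathsf b,\mathsf c\}^*)\cup\{z\}$. Each of the three generators prepends its letter and fixes $z$, with one change: $\mathsf c$ sends $(\theta,w)$ to $z$. Let $h_j(y,u)=y$ and $h_j(z)=j$. Define $\mathcal D$ as before, with $e$ the empty word. Again $h_\theta$ is invariant, and $\mathsf cw$ sends $(\theta,e)$ to $z$.

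A composition sends $(\theta,u)$ to $z$ only if the letters applied before its first $\mathsf c$ turn $u$ into $w$. This determines $u$. So each member of $h_{1-\theta}\circ\mathcal T$ differs from $h_{1-\theta}$ at no more than one point, and this class has Littlestone dimension at most 1. Adding $h_\theta$ gives at most 2.

*The lower bound.* In either family, draw $(\theta,w)$ uniformly. Consider the learner's run, including its prediction at $z$, when the generators are left unchanged. This run is independent of $(\theta,w)$, so its prediction differs from $\theta$ with probability $1/2$.

Each application in this run would be affected by the change for at most one value of $w$. So the actual run agrees with it with probability at least $1-2^{n-2}/2^n=3/4$. The learner therefore errs at $z$ with probability at least $1/4$. Under the composition given above, $z$ has mass $1/2$, so some instance has expected error at least $1/8$. $\blacksquare$

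*Proof of Theorem 5.4.* Let $\mathcal X=\mathbb N\times\{0,1,*\}\times\mathbb Z$, and let $s$ add 1 to the last coordinate, with one change for each halting machine. If Turing machine $e$ halts after exactly $n$ steps with output $\theta\in\{0,1\}$, exchange the images of $(e,\theta,n)$ and $(e,*,-n-1)$. Then $s$ is a computable bijection.

Define $h_0,h_1$ from the middle coordinate as in family (a). Each sequence $(h_j(s^t(x)))_{t\ge0}$ changes value at most once. So $\mathcal H\circ\mathcal T$ has at most $2\cdot5<16$ patterns on any four points, and its VC dimension is at most 3.

Let $\mathcal D_e$ be uniform on the two examples $((e,y,0),y)$. If machine $e$ halts after $n$ steps with output $\theta$, then $\mathsf{OPT}_\infty=0$ and $s^{2n+1}(e,\theta,0)=(e,*,0)$. An algorithm as in the statement, trained on $\mathcal D_e$, would then predict $\theta$ at $(e,*,0)$ with probability at least $3/4$.

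For every $e$, its probability of predicting 1 at that point can be computed to within $1/10$ by enumerating samples and coin tosses. This would computably separate the machines that output 0 from those that output 1. These two sets are recursively inseparable, a contradiction. $\blacksquare$
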